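# STABILITY OF MOVING LEAST SQUARES SHAPE FUNCTIONS AND PRECONDITIONING OF MESHFREE SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The element-free Galerkin (EFG) method uses moving least squares (MLS) shape functions as a basis. In this paper, they are proved to be a uniformly stable basis in every dimension $d\ge2$ and for every polynomial degree, on all quasi-uniform node sets with uniformly invertible moment matrices. The result holds for a class of radial weights that contains the usual cubic, quartic and quintic splines, Wendland's functions and, with a common support radius, the truncated Gaussians. For these spline weights the shape functions are even locally linearly independent on arbitrary nodes, and the stability constant is polynomial in the parameters of the node set. Inverse inequalities follow, and the stiffness matrix is shown to be spectrally equivalent to a graph Laplacian. When the penalty is the reciprocal of the node spacing, the relaxed HSS iteration for the EFG saddle point problem, with its optimal parameter, converges at a node-independent rate for every constraint matrix of full rank. A multilevel version is also given. Finally, an example shows that stability can fail in one dimension and for rectangular supports.

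*Mathematics subject classification:* 65F10, 65N30, 41A63.

*Key words:* Meshfree method, Moving least squares, Local linear independence, Inverse inequality, Saddle point problems, Preconditioning.

## 1. Introduction

Meshfree methods build their trial functions from scattered nodes. Among them, the element-free Galerkin (EFG) method [3] uses the shape functions $\phi_1,\dots,\phi_n$ of the moving least squares (MLS) approximation [16]. These functions do not interpolate. The unknowns $u_i$ in $u^h=\sum_iu_i\phi_i$ are only *fictitious* nodal values, and essential boundary conditions have to be imposed weakly [10]. The augmented Lagrangian method [22] does this and leads to

$$\mathcal A\begin{bmatrix}u\\ \lambda\end{bmatrix}\equiv\begin{bmatrix}A&B^T\\-B&0\end{bmatrix}\begin{bmatrix}u\\ \lambda\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix},\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{m\times n}.\tag{1.1}$$

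Algebraic multigrid [17] and $\mathcal H$-matrix preconditioners [7] have been proposed for meshfree saddle point problems. Starting from the Hermitian and skew-Hermitian splitting (HSS) [2, 5], Cao, Yao, Jiang and Niu [8] introduced the relaxed HSS (RHSS) preconditioner for (1.1). Assuming that $A$ is positive definite and $B$ has full row rank, they showed that its performance is governed by the extreme eigenvalues $\mu_1\ge\mu_m$ of $(BB^T)^{-1}BA^{-1}B^T$. For the Poisson equation on regular nodes, their iteration counts hardly grow with $n$. Their analysis does not estimate $\mu_1/\mu_m$.

Behind such an estimate lies a more basic question: *does $u^h$ control its fictitious nodal values?* The matrix $A$ is nonsingular only if the $\phi_i$ are linearly independent, and the usual proofs of inverse inequalities and condition number bounds need a uniform version of this property. For finite elements it comes from a reference element. MLS has no reference element, because each $\phi_i$ depends nonlinearly on all neighboring nodes.

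The approximation theory of MLS is well developed [1, 12, 18, 19, 23], and it bounds $u^h$ from above in terms of $u$. Inverse inequalities for reproducing kernel approximations are discussed in connection with collocation in [14]. Stable bases and inverse estimates on Lipschitz domains are proved in [13] for local Lagrange functions of Matérn and surface spline kernels, which span different spaces. For MLS on general scattered nodes we know of no proof of the lower bound, or even of linear independence.

In this paper, the question is answered for $d\ge2$ and the radial weights of Section 2.1.

- For spline weights without an even piece, the shape functions are locally linearly independent, as B-splines are. This holds for all degrees, nodes and radii, wherever MLS is defined. For Gaussian-type weights with equal radii, they are independent on every connected open set wider than one support (Theorem 3.1).
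- On quasi-uniform nodes with uniformly invertible moment matrices, they are uniformly stable in every $L^q$, up to the boundary of a Lipschitz domain (Theorem 3.2). For weights with an odd Taylor term at the center, the constant is polynomial in the parameters of the node set (Theorem 3.3).
- Under the assumptions of Theorem 3.2, $\mu_1/\mu_m\le C(\beta h+(\beta h)^{-1})$, where $\beta$ is the penalty and $h$ is the node spacing. No inf-sup condition is needed. For $\beta h\le1$ the bound is sharp when the multipliers contain the constants and resolve the boundary (Theorem 4.2).

The mechanism is that each radial weight leaves a singularity in $u^h$, at its center or on the boundary of its support, that no other node can cancel. This fails in one dimension and for tensor-product weights, where the condition number of $A$ can be of order at least $h^{-6}$.

The paper is arranged as follows. Section 2 describes the method and the assumptions. Section 3 proves independence and stability. Section 4 analyzes $A$, the RHSS preconditioner and a multilevel implementation. Section 5 gives two counterexamples, and Section 6 contains conclusions.

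## 2. A Model Problem and the Element-free Galerkin Method

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain. We consider the Poisson equation with Dirichlet data on a nonempty closed set $\Gamma_u\subset\partial\Omega$ and Neumann data elsewhere. Open balls are denoted by $\mathcal B(z,r)$. We assume that the surface measure of $\Gamma_u\cap\mathcal B(z,r)$ is at least $cr^{d-1}$ for $z\in\Gamma_u$ and $r\le1$. Every point of $\overline\Omega$ is the vertex of an open cone in $\Omega$ with a fixed angle $\theta$ and a fixed radius $r_0\le1$.

### 2.1. The MLS approximation

Let $p(x)\in\mathbb R^l$ be the vector of monomials spanning $\mathbb P_s$, the polynomials of degree at most $s$, where $s\ge0$. For distinct nodes $x_j$ and radii $\rho_j>0$, put

$$p_j=p(x_j),\qquad \mathcal B_j=\mathcal B(x_j,\rho_j),\qquad w_j(x)=\omega(|x-x_j|/\rho_j).$$

Wherever the moment matrix $D(x)=\sum_jw_j(x)p_jp_j^T$ is nonsingular, define

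$$\phi_i(x)=w_i(x)\,p(x)^TD(x)^{-1}p_i,\qquad u^h=\sum_iu_i\phi_i.\tag{2.1}$$

The $\phi_i$ do not depend on the basis chosen in $\mathbb P_s$, and $\sum_i\phi_i=1$.

The weight $\omega$ is continuous, positive on $[0,1)$ and zero on $[1,\infty)$. There are finitely many knots $0=t_0<t_1<\dots\le1$, the last equal to $1$, such that on $[t_{\nu-1},t_\nu]$ the weight agrees with a real-analytic function $\omega_\nu$ on $\mathbb R$. We call the $\omega_\nu$ the *pieces* and the sets $|x-x_j|=t_\nu\rho_j$, $\nu\ge1$, the *knot spheres*.

**Definition 2.1.** The weight is of *type I* if no piece is an even function. It is of *type II* if it has even pieces, all equal to one function $\omega_*$, and $\omega_*(r+t)/\omega_*(r)\to1$ as $r\to\infty$, uniformly for bounded $t$.

Type I contains the cubic spline

$$\omega(r)=\tfrac23-4r^2+4r^3\quad(0\le r\le\tfrac12),\qquad \omega(r)=\tfrac43(1-r)^3\quad(\tfrac12\le r\le1),\tag{2.2}$$

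the quartic spline $1-6r^2+8r^3-3r^4$, the quintic B-spline and Wendland's functions. Type II contains the truncated Gaussian $e^{-cr^2}-e^{-c}$, the weights $(1-r^2)^k$, and every piecewise polynomial weight with exactly one even piece.

For the uniform estimates we use three assumptions, with parameters $\gamma\ge1$ and $0<\sigma\le1$.

**(A1)** The nodes lie in $\overline\Omega$, $|x_i-x_j|\ge h$ for $i\ne j$, $h\le\rho_i\le\gamma h$, and $3\gamma h\le r_0$.

**(A2)** $\sum_jw_j(x)\pi(x_j)^2\ge\sigma\max_{|y-x|\le h}\pi(y)^2$ for all $x\in\overline\Omega$ and $\pi\in\mathbb P_s$.

**(A3)** $d\ge2$, and either $\omega$ is of type I, or it is of type II and all radii are equal.

Assumptions (A1) and (A2) are the usual setting of MLS error analysis. The second says that $D(x)$ is uniformly invertible in a shifted and scaled basis. It holds for quasi-uniform nodes when the radius is a sufficiently large fixed multiple of the fill distance [19, Lemma 3.7].

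We write $a\lesssim b$ for $a\le Cb$, and $a\simeq b$ for two-sided bounds. For symmetric matrices these relations refer to quadratic forms. Unless stated otherwise, $C$ depends only on $d,s,\omega,\gamma,\sigma,\Omega,\Gamma_u$. Under (A1) and (A2), $n\simeq h^{-d}$, the supports have bounded overlap, and (2.1) gives

$$|\phi_i|+h|\nabla\phi_i|\lesssim1\quad\text{a.e. in }\Omega.\tag{2.3}$$

### 2.2. The EFG formulation

Let $N_1,\dots,N_m\in L^2(\Gamma_u)$ be the multiplier functions and let $\beta>0$. The blocks of (1.1) are given by

$$u^TKu=\|\nabla u^h\|_{L^2(\Omega)}^2,\qquad u^TAu=u^TKu+\beta\|u^h\|_{L^2(\Gamma_u)}^2,\qquad B_{kj}=\int_{\Gamma_u}N_k\phi_j,$$

with $K$ and $A$ symmetric. We assume that $B$ has full row rank, which is necessary for $\mathcal A$ to be nonsingular.

## 3. Stability of the MLS Shape Functions

### 3.1. Linear independence

Call a set $T$ of $l$ indices *unisolvent* if $P_T=[p_j]_{j\in T}$ is nonsingular. In that case let $\mathcal L_Tu\in\mathbb P_s$ interpolate the values $u_j$ at $x_j$, $j\in T$. The first lemma is Jacobi's representation of a least squares solution as an average of interpolants; see [4], and [9] for MLS.

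**Lemma 3.1.** *For real numbers $W_j$, $j\in S$, put $D=\sum_{j\in S}W_jp_jp_j^T$ and $W_T=\prod_{j\in T}W_j$. Then*

$$p(x)^T\operatorname{adj}(D)\sum_{j\in S}W_ju_jp_j=\sum_{T\subset S\ \mathrm{unisolvent}}W_T\,(\det P_T)^2\,(\mathcal L_Tu)(x).\tag{3.1}$$

*Proof.* Let $P=[p_j]_{j\in S}$, and let $P'$ be $P$ with its $k$th row replaced by $(u_j)_{j\in S}$. The $k$th entry of $\operatorname{adj}(D)\sum_j W_ju_jp_j$ is $\det(P\operatorname{diag}(W_j)P'^T)$. By the Cauchy–Binet formula this equals $\sum_TW_T\det P_T\det P'_T$. By Cramer's rule, $\det P'_T/\det P_T$ is the $k$th coefficient of $\mathcal L_Tu$. □

The second lemma is an analogue for distance functions of the independence of products of square roots [6].

**Lemma 3.2.** *Let $d\ge2$, let $S$ be a finite set of nodes, and let $W_j(x)=\omega_{\nu(j)}(|x-x_j|/\rho_j)$ for $j\in S$, where no $\omega_{\nu(j)}$ is even. If the functions $F_R$ are real-analytic on $\mathbb R^d$ and $\sum_{R\subset S}F_RW_R=0$ on a nonempty open set, then every $F_R$ vanishes identically.*

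*Proof.* We use induction on $|S|$, the case $S=\emptyset$ being clear. The sum is analytic on the complement of the nodes. This set is connected because $d\ge2$, so the sum vanishes there.

Fix $i\in S$ and write the sum as $G_0+W_iG_1$, where $G_0$ and $G_1$ do not involve $W_i$. They are analytic in a ball about $x_i$ containing no other node. On a diameter $x=x_i+\rho_ite$, $|e|=1$, we have

$$G_0+\omega_{\nu(i)}(t)G_1=0\quad(t>0),\qquad G_0+\omega_{\nu(i)}(-t)G_1=0\quad(t<0).$$

Both left sides are analytic in $t$, so both identities hold on the whole diameter. Subtracting them gives $G_1=0$, because $\omega_{\nu(i)}$ is not even. Hence $G_0=G_1=0$ in the ball, and the induction hypothesis applies to both. □

**Theorem 3.1.** *Let $d\ge2$, let the nodes be any finite set of distinct points, and let $U$ be a nonempty open set on which $D(x)$ is nonsingular. Suppose that either*

*(a) $\omega$ is of type I, with arbitrary radii; or*

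*(b) $\omega$ is of type II, all radii equal $\rho$, and $U$ is connected with diameter greater than $2\rho$.*

*Then the functions $\phi_i$ with $\mathcal B_i\cap U\ne\emptyset$ are linearly independent on $U$.*

*Proof.* Let $u^h=0$ on $U$, and put $S(z)=\{j:z\in\mathcal B_j\}$. For $z\in U$, the vectors $p_j$ with $j\in S(z)$ span $\mathbb R^l$.

(a) If $\mathcal B_i$ meets $U$, choose a ball in $\mathcal B_i\cap U$ that avoids all knot spheres. On it, $S(z)=S$ is constant and each $w_j$, $j\in S$, is given by one piece. By Lemmas 3.1 and 3.2, $\mathcal L_Tu\equiv0$ for every unisolvent $T\subset S$. Since $p_i\ne0$, one of these sets contains $i$. Thus $u_i=0$.

(b) The functions $W_j^*(x)=\omega_*(|x-x_j|/\rho)$ are real-analytic on $\mathbb R^d$, because $\omega_*$ is even. We work in the field $\mathbb F$ of quotients of real-analytic functions on $\mathbb R^d$. For $S=S(z)$ with $z\in U$, put $D_S=\sum_{j\in S}W_j^*p_jp_j^T$. By Definition 2.1,

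$$D_S(x)/\omega_*(|x|/\rho)\longrightarrow D_S^\infty:=\sum_{j\in S}p_jp_j^T\qquad(|x|\to\infty).\tag{3.2}$$

The limit is positive definite, so $D_S$ is invertible over $\mathbb F$. Define $a_S=D_S^{-1}\sum_{j\in S}W_j^*u_jp_j\in\mathbb F^l$.

*Step 1. If $S(z)=S$ on an open subset of $U$, then $p^Ta_S=0$ in $\mathbb F$.*

Take a ball in that subset avoiding the knot spheres. Let $S'\subset S$ consist of the nodes whose weights are given there by pieces that are not even. By (3.1), $\sum_{R\subset S'}W_RF_R=0$ on the ball, where

$$F_R=\sum_{T\cap S'=R}W^*_{T\setminus R}\,(\det P_T)^2\,\mathcal L_Tu$$

and $T$ runs over the unisolvent subsets of $S$. Lemma 3.2 gives $F_R\equiv0$ for all $R$. Hence $(\det D_S)\,p^Ta_S=\sum_RW_R^*F_R=0$.

*Step 2. If $z\in U\cap\partial\mathcal B_i$ and $S=S(z)$, then $p^TD_S^{-1}p_i\ne0$ in $\mathbb F$.*

Let $\kappa(y)=p(y)^T(D_S^\infty)^{-1}p_i$. Then

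$$\sum_{j\in S}\kappa(x_j)\pi(x_j)=\pi(x_i)\qquad(\pi\in\mathbb P_s).\tag{3.3}$$

Suppose that $p^TD_S^{-1}p_i=0$. Evaluate at $x=te$ with $|e|=1$, multiply by $t^{-s}\omega_*(t/\rho)$, and let $t\to\infty$. By (3.2), the homogeneous part of $\kappa$ of degree $s$ vanishes at every $e$. We may therefore take $\pi(y)=\kappa(y)\,(x_i-y)\cdot(x_i-z)$ in (3.3), and obtain

$$\sum_{j\in S}\kappa(x_j)^2\,(x_i-x_j)\cdot(x_i-z)=0.$$

Since $|x_j-z|<\rho=|x_i-z|$, each scalar product is positive. Thus $\kappa(x_j)=0$ for all $j\in S$, which contradicts (3.3) for $\pi=1$. (This adapts the classical argument that confines zeros of orthogonal polynomials to the convex hull of the support.)

*Step 3. Conclusion.*

Let $z\in U$ lie on $\partial\mathcal B_i$ and on no other $\partial\mathcal B_j$. Near $z$, the active sets are $S=S(z)$ and $S^+=S\cup\{i\}$, and

$$D_S(a_{S^+}-a_S)=W_i^*\,p_i\,(u_i-p_i^Ta_{S^+}).$$

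Multiply by $p^TD_S^{-1}$. The left side vanishes by Step 1, so Step 2 gives

$$p_i^Ta_{S^+}=u_i,\qquad a_{S^+}=a_S.\tag{3.4}$$

Remove from $U$ the pairwise intersections of the spheres $\partial\mathcal B_j$. They are finitely many compact manifolds of codimension at least two, so the remaining set $U'$ is connected and dense in $U$. By (3.4), $a_{S(z)}$ is locally constant on $U'$, and hence equals a single element $a\in\mathbb F^l$.

If $\mathcal B_i$ meets $U$, then $U'$ has points both inside $\mathcal B_i$ and outside $\overline{\mathcal B_i}$, because its diameter exceeds $2\rho$. So $U'$ meets $\partial\mathcal B_i$, and $p_i^Ta=u_i$. These $p_i$ span $\mathbb R^l$, so $a$ is a constant real vector. Step 1 now gives $a=0$, and all these $u_i$ vanish. □

### 3.2. Uniform stability

Theorem 3.1 has no exceptional configurations. It therefore applies to every limit of node sets, and this makes it uniform.

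**Theorem 3.2.** *Under (A1)–(A3), for every $u\in\mathbb R^n$ and every $i$,*

$$|u_i|\le Ch^{-d}\,\|u^h\|_{L^1(\Omega\cap\mathcal B(x_i,3\gamma h))},\tag{3.5}$$

*where $C$ depends only on $d,s,\omega,\gamma,\sigma,\theta$. Consequently, for $1\le q\le\infty$,*

$$\|u^h\|_{L^q(\Omega)}\simeq h^{d/q}\|u\|_{\ell^q},\qquad \|\nabla u^h\|_{L^q(\Omega)}\lesssim h^{-1}\|u^h\|_{L^q(\Omega)}.\tag{3.6}$$

*Proof.* After a scaling and a rigid motion, $h=1$, $x_i=0$, and $\Omega$ contains a fixed open cone $\mathcal C$ with vertex $0$, unit axis $e$, angle $\theta$ and radius $3\gamma$. Only the nodes in $\overline{\mathcal B}(0,4\gamma)$ affect $u^h$ on $\mathcal C$, and there are at most $(8\gamma+1)^d$ of them.

If (3.5) fails, there is a sequence of such configurations and vectors $u^{(k)}$ with $u_i^{(k)}=1$ and $\|(u^{(k)})^h\|_{L^1(\mathcal C)}\to0$. Pass to a subsequence along which the number of nodes is constant and the nodes and radii converge. The limit nodes are distinct. The limit configuration satisfies (A3), and it satisfies the inequality in (A2) on $\mathcal C$. The shape functions converge uniformly on $\mathcal C$.

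Let $U$ be the open $\varepsilon$-neighborhood of the segment from $\frac12e$ to $(2\gamma+\frac34)e$. Choose $\varepsilon$ so small that $\overline U\subset\mathcal C$. By avoiding finitely many values of $\varepsilon$, we also arrange that for each limit node either $\mathcal B_j\cap U\ne\emptyset$ or $\overline{\mathcal B_j}\cap\overline U=\emptyset$. Let $S$ be the set of indices of the first kind. It contains $i$, and for large $k$ the shape functions with indices outside $S$ vanish on $U$.

The set $U$ is connected and has diameter greater than $2\gamma$. By Theorem 3.1, the limit functions $\phi_j$, $j\in S$, are independent on $U$. Thus $\max_{j\in S}|u_j|\le C_0\|\sum_{j\in S}u_j\phi_j\|_{L^1(U)}$ for some $C_0$ and all $u$. By uniform convergence, the same holds with $2C_0$ for the $k$th configuration when $k$ is large. This is a contradiction.

Hölder's inequality and bounded overlap turn (3.5) into $h^{d/q}\|u\|_{\ell^q}\lesssim\|u^h\|_{L^q(\Omega)}$. The rest of (3.6) follows from (2.3). □

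By the Hahn–Banach theorem, (3.5) also provides a local dual basis. There are functions $\phi_i^*$, vanishing outside $\Omega\cap\mathcal B(x_i,3\gamma h)$, with $|\phi_i^*|\le Ch^{-d}$ and $\int_\Omega\phi_i^*\phi_j=\delta_{ij}$.

### 3.3. A polynomial bound for the constant

Compactness gives no information about the size of $C$. When the first piece is not even, as for all the type I weights, there is a quantitative proof. It reads the difference $u_i-u^h(x_i)$ off the singularity of $u^h$ at $x_i$.

**Theorem 3.3.** *Let $d\ge2$, let (A1) and (A2) hold, and suppose that $\omega_1$ is not even. There are constants $C$ and $M$, depending only on $d,s,\omega,\theta$, such that*

$$h^{d/q}\|u\|_{\ell^q}\le C(\gamma/\sigma)^M\|u^h\|_{L^q(\Omega)}\qquad(1\le q\le\infty).$$

*Proof.* Scale to $h=1$. In this proof, $c$ and $C$ are independent of $\gamma$ and $\sigma$, and $\Lambda$ denotes any quantity of the form $C(\gamma/\sigma)^M$. None of them depends on the parameter $\delta\in(0,t_1/2]$ chosen below.

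Fix $i$, center the monomials at $x_i$, and put $r=|x-x_i|$. Let $U_i$ be the maximum of $|u_j|$ over the at most $(2\gamma+3)^d$ nodes within distance $\gamma+1$ of $x_i$.

The set $\Omega\cap\mathcal B(x_i,\delta)$ contains a ball of radius $c\delta$, which is met by at most $C\gamma^d$ knot spheres. The part of any sphere inside this ball has area at most $C\delta^{d-1}$. So the $\eta$-neighborhoods of the knot spheres cover a volume of at most $C\gamma^d\eta\delta^{d-1}$ in it. Hence $\Omega\cap\mathcal B(x_i,\delta)$ contains a ball $Q_i$ of radius $\eta=c\delta\gamma^{-d}$ that avoids $x_i$ and all knot spheres.

Let $bt^k$, with $k=2\nu+1$, be the first nonzero odd term in the Taylor series of $\omega_1$. On $Q_i$, the derivatives of $w_j$ for $j\ne i$ are bounded by $C$ up to order $k+1$, and those of $w_i$ are bounded by $C$ up to order $k$. Since $\Delta r^a=a(a+d-2)r^{a-2}$,

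$$\Delta^{\nu+1}w_i=\frac{b\,\rho_i^{-k}}{r}\prod_{j=0}^{\nu}(2j+1)(2j+d-1)+O(1).\tag{3.7}$$

The product is nonzero because $d\ge2$.

Regard (2.1) as $u^h(x)=F(x,w(x))$, where $F$ is rational in $x$ and the weights. By (A2), the partial derivatives of $F$ up to order $k+1$ are bounded by $\Lambda U_i$ at the points $(x,w(x))$ with $x\in\overline\Omega$ and $r\le\frac12$. Moreover,

$$\frac{\partial F}{\partial w_i}=p(x)^TD(x)^{-1}p_i\,\Big(u_i-p_i^TD(x)^{-1}\sum_jw_j(x)u_jp_j\Big).$$

At $x=x_i$ this equals $p_i^TD(x_i)^{-1}p_i\,(u_i-u^h(x_i))$, and

$$p_i^TD(x_i)^{-1}p_i\ge\Big(\sum_jw_j(x_i)\Big)^{-1}\ge c\gamma^{-d}.$$

The weights are Lipschitz, and $D(x)^{-1}-D(x_i)^{-1}=D(x)^{-1}(D(x_i)-D(x))D(x_i)^{-1}$. Thus $u^h$ and $\partial F/\partial w_i$ differ from their values at $x_i$ by at most $\Lambda rU_i$.

In the chain rule for $\Delta^{\nu+1}u^h$, all terms except $(\partial F/\partial w_i)\Delta^{\nu+1}w_i$ are bounded by $\Lambda U_i$. With (3.7) we obtain, on $Q_i$,

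$$\Delta^{\nu+1}u^h=\frac{b_i}{r}\big(u_i-u^h(x_i)\big)+O(\Lambda U_i),\qquad |b_i|\ge1/\Lambda,\tag{3.8}$$

with a constant $b_i$.

Take $\psi\in C_0^\infty(Q_i)$ with $\psi\ge0$, $\int\psi=1$ and $|\psi|+|\Delta^{\nu+1}\psi|\le C\eta^{-d-k-1}$. Multiply (3.8) by $\psi$, integrate by parts, and use $\int\psi/r\ge1/\delta$. Since also $|u^h(x_i)-\int\psi u^h|\le\Lambda\delta U_i$, we get

$$|u_i|\le\Lambda\eta^{-d-k-1}\|u^h\|_{L^1(Q_i)}+\Lambda\delta U_i.$$

The balls $Q_i$ are disjoint, and $\|(U_i)\|_{\ell^q}\le(2\gamma+3)^d\|u\|_{\ell^q}$. Choose $\delta=\min\{t_1/2,\,(2\Lambda(2\gamma+3)^d)^{-1}\}$ and take $\ell^q$ norms. The last term is absorbed, and $1/\eta$ is polynomially bounded in $\gamma/\sigma$. □

## 4. Preconditioning the Saddle Point Problem

Throughout this section (A1)–(A3) hold, and the constants are independent of $\beta$ and of the multiplier functions, except where stated.

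### 4.1. Analysis of the block $A$

For $R\ge2\gamma$, define the graph Laplacian $L_R$ by

$$u^TL_Ru=\sum_{i<j,\ |x_i-x_j|<Rh}(u_i-u_j)^2,$$

and put $L=L_{3\gamma}$. Let $\mathcal I=\{i:\operatorname{dist}(x_i,\Gamma_u)<\gamma h\}$, and let $E$ be the diagonal projection onto these indices.

**Theorem 4.1.** *For each fixed $R\ge2\gamma$ we have $K\simeq h^{d-2}L_R$, with constants also depending on $R$. The matrix $A$ is positive definite, and*

$$h^{d-2}\big(L+\min\{1,\beta h\}E\big)\lesssim A\lesssim h^{d-2}(L+\beta hE).\tag{4.1}$$

*For $1\le\beta\le1/h$, its condition number is $O(h^{-2})$.*

*Proof.* On $\Omega\cap\mathcal B_i$ we have $\nabla u^h=\sum_j(u_j-u_i)\nabla\phi_j$, where only nodes with $|x_j-x_i|<2\gamma h$ contribute. So (2.3) gives $K\lesssim h^{d-2}L_R$.

Conversely, subtract a constant so that $u^h$ has mean zero. By Poincaré's inequality and the Sobolev extension theorem, $u^h$ has an extension $\tilde u\in H^1(\mathbb R^d)$ with $\|\nabla\tilde u\|_{L^2}^2\lesssim u^TKu$. Let $c_i$ be the mean of $\tilde u$ on $\mathcal B_i'=\mathcal B(x_i,(R+3\gamma)h)$. Apply (3.5) to $u-c_i\mathbf 1$. For $|x_j-x_i|<Rh$, including $j=i$, it gives

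$$h^d(u_j-c_i)^2\lesssim\|\tilde u-c_i\|^2_{L^2(\mathcal B_i')}\lesssim h^2\|\nabla\tilde u\|^2_{L^2(\mathcal B_i')}.$$

Summation yields $h^{d-2}L_R\lesssim K$.

Next, (2.3) gives $\|u^h\|_{L^2(\Gamma_u)}^2\lesssim h^{d-1}u^TEu$, which proves the upper bound in (4.1). For $i\in\mathcal I$, choose $z_i\in\Gamma_u$ with $|z_i-x_i|<\gamma h$. Integrate the square of $u_i=u^h(z)-\sum_j(u_j-u_i)\phi_j(z)$ over $z\in\Gamma_u\cap\mathcal B(z_i,h)$, and sum over $i$. This gives

$$h^{d-1}u^TEu\lesssim\|u^h\|_{L^2(\Gamma_u)}^2+h^{d-1}u^TLu.$$

Multiplication by $\min\{\beta,1/h\}$ proves the lower bound. Finally, Friedrichs' inequality and (3.6) give $A\gtrsim\min\{1,\beta\}h^dI$. □

**Remark 4.1.** Suppose that the $w_j$ have Lipschitz gradients. The formula for $\nabla u^h$ above gives

$$\|\nabla u^h\|_{L^2(\partial\Omega)}^2\lesssim h^{d-3}u^TLu\simeq h^{-1}\|\nabla u^h\|^2_{L^2(\Omega)}.$$

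This is the inverse inequality required by Nitsche's method [10]. The same formula shows that a quadrature rule with positive weights, exact for constants on cells of diameter at most $\varepsilon h$ with $\varepsilon<1$, changes $u^TKu$ by $O(\varepsilon h^{d-2}u^TLu)$. Hence, for a sufficiently small fixed $\varepsilon$, quadrature introduces no spurious zero-energy modes.

### 4.2. Analysis of the preconditioned matrix $\mathcal P_{RHSS}^{-1}\mathcal A$

The RHSS preconditioner is

$$\mathcal P_{RHSS}=\begin{bmatrix}A&\frac1\alpha AB^T\\-B&0\end{bmatrix},\qquad\alpha>0.$$

By [8, Theorems 3.1 and 3.2], the eigenvalues of $\mathcal P_{RHSS}^{-1}\mathcal A$ other than $1$ lie in $[\alpha\mu_m,\alpha\mu_1]$. The associated stationary iteration has the optimal parameter $\alpha_{opt}=2/(\mu_1+\mu_m)$ and the optimal spectral radius $\varrho=(\mu_1-\mu_m)/(\mu_1+\mu_m)$. We measure errors $e=(e_u,e_\lambda)$ in the norm

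$$\|e\|_*^2=e_u^TAe_u+h^{2-d}|B^Te_\lambda|^2.$$

**Theorem 4.2.** *Let (A1)–(A3) hold and let $B$ have full row rank.*

*(a) For every $\beta>0$,*

$$\frac{h^{2-d}}{1+\beta h}\lesssim\mu_m\le\mu_1\lesssim\frac{h^{2-d}}{\min\{1,\beta h\}},\qquad\text{so that}\qquad\frac{\mu_1}{\mu_m}\lesssim\beta h+\frac1{\beta h}.$$

*(b) If $\beta=1/h$, then $\alpha_{opt}\simeq h^{d-2}$, and $\varrho$ is bounded away from $1$ uniformly over all node sets and multipliers. The errors of the RHSS iteration with $\alpha_{opt}$ satisfy $\|e^{k+1}\|_*\lesssim\varrho^k\|e^0\|_*$.*

*(c) Suppose that the span of the $N_k$ contains the constants and that $m\ge c_0h^{1-d}$. Then $\mu_1/\mu_m\gtrsim(\beta h)^{-1}$ for $h\le h_0$, where $h_0$ and the constant also depend on $c_0$.*

*Proof.* The numbers $\mu_1$ and $\mu_m$ are the extreme values, over the nonzero $y\in\operatorname{range}(B^T)$, of

$$\frac{y^TA^{-1}y}{|y|^2}=\max_{u\ne0}\frac{(y^Tu)^2}{|y|^2\,u^TAu}.\tag{4.2}$$

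Every such $y$ satisfies $y=Ey$.

(a) Since $(y^Tu)^2\le|y|^2u^TEu$, the lower bound in (4.1) gives the bound for $\mu_1$. The upper bound in (4.1) gives the one for $\mu_m\ge1/\|A\|$.

(b) By (a), $\mu_1\simeq\mu_m\simeq h^{2-d}$. Let $\Pi$ be the orthogonal projection onto $\operatorname{range}(B^T)$, and put $y^k=B^Te_\lambda^k$. The error equation $\mathcal P_{RHSS}e^{k+1}=(\mathcal P_{RHSS}-\mathcal A)e^k$ is equivalent to

$$y^{k+1}=(I-\alpha\Pi A^{-1})y^k,\qquad e_u^{k+1}=-(I-\Pi)A^{-1}y^k.$$

On $\operatorname{range}(B^T)$, the operator $\Pi A^{-1}$ is symmetric with spectrum in $[\mu_m,\mu_1]$. Therefore $|y^k|\le\varrho^k|y^0|$, and

$$\|e_u^{k+1}\|_A\le\big(\mu_1^{1/2}+\|A\|^{1/2}\mu_1\big)|y^k|\lesssim h^{1-d/2}|y^k|.$$

(c) The vector with entries $y_j=\int_{\Gamma_u}\phi_j$ belongs to $\operatorname{range}(B^T)$. It satisfies $|y|^2\lesssim h^{d-1}$ and $y^T\mathbf 1=|\Gamma_u|$. Taking $u=\mathbf 1$ in (4.2) gives

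$$\mu_1\gtrsim h^{1-d}/\beta.\tag{4.3}$$

Now partition $\mathbb R^d$ into cubes of side $Rh\le1$, with $R\ge2\gamma$. At most $C_\Omega(Rh)^{1-d}$ of them contain a node from $\mathcal I$. Fix $R$ so that $C_\Omega R^{1-d}<c_0$. There are then fewer than $m$ such cubes, so some nonzero $y\in\operatorname{range}(B^T)$ has sum zero on each of them. In $y^Tu$ we may subtract from $u$, on each cube, its value at one node of that cube. By Theorem 4.1,

$$(y^Tu)^2\le|y|^2\,u^TL_{dR}u\lesssim h^{2-d}|y|^2\,u^TAu.$$

Hence $\mu_m\lesssim h^{2-d}$, and (4.3) completes the proof. □

Thus, under the hypotheses of (c), a fixed penalty gives $1-\varrho\simeq\beta h$ as $h\to0$, while $\beta=1/h$ gives a node-independent rate. The bound (4.3) does not use radial symmetry. The nearly constant values of $\mu_1$ in [8, Table 4.2] therefore suggest a penalty term that is in effect scaled with the node spacing.

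### 4.3. Implementation

Each RHSS step requires a solve with $A$. We now avoid it, taking $\beta=1/h$. The construction combines Theorem 3.2 with the auxiliary space method [24] and multilevel methods on grids that do not resolve the boundary [15].

Fix an open cube $\mathcal Q\supset\overline\Omega$ of side $H\ge2$. Let $V_k\subset H_0^1(\mathcal Q)$ be the multilinear finite element space on the uniform grid of width $h_k=2^{-k}H$, for $1\le k\le J$, where $h/2<h_J\le h$. Functions are extended by zero outside $\mathcal Q$. Let $\Psi_k$ be the set of hat functions in $V_k$ whose closed supports miss $\Gamma_u$. The spaces $V_k^0=\operatorname{span}\Psi_k$ are nested. With $Xv=(v(x_i))_{i=1}^n$, define

$$\hat A^{-1}=h^{2-d}I+\sum_{k=1}^Jh_k^{2-d}\sum_{\psi\in\Psi_k}(X\psi)(X\psi)^T.\tag{4.4}$$

**Algorithm 4.1.** *Change the sign of the second block row of (1.1), and apply MINRES. For a given residual $(r_1,r_2)$, the preconditioning step is:*

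*(1) compute $z_1=\hat A^{-1}r_1$ by restriction and prolongation on the Cartesian grids;*

*(2) solve $BB^Tz_2=h^{d-2}r_2$.*

**Theorem 4.3.** *Let (A1)–(A3) hold, let $B$ have full row rank, and let $\beta=1/h$. Then $\hat A\simeq A$. For $0<\varepsilon\le\frac12$, Algorithm 4.1 reduces $\|e\|_*$ by the factor $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. If $B$ has $O(n)$ nonzero entries, each step costs $O(n)$ operations and one solve with $BB^T$.*

*Proof.* Norms of functions without a subscript are $L^2(\mathbb R^d)$ norms. By (4.4) and the stability of the hat functions,

$$u^T\hat Au\simeq\min\Big\{h^{d-2}|u_0|^2+\sum_kh_k^{-2}\|v_k\|^2:\ u=u_0+X\sum_kv_k,\ v_k\in V_k^0\Big\}.\tag{4.5}$$

We use the multilevel norm equivalence [21]

$$\|\nabla v\|^2\simeq\min\Big\{\sum_kh_k^{-2}\|v_k\|^2:\ v=\sum_kv_k,\ v_k\in V_k\Big\}\qquad(v\in V_J),\tag{4.6}$$

and the elementary estimate

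$$|v(x)-v(y)|\lesssim h_k^{1-d/2}\|\nabla v\|_{L^2(\mathcal B(x,Ch_k))}\qquad(v\in V_k,\ |x-y|\lesssim h_k).\tag{4.7}$$

A function $v\in V_J^0$ vanishes on $\Gamma_u$. So (4.1) and (4.7) give $(Xv)^TA(Xv)\lesssim\|\nabla v\|^2$. Together with $\|A\|\lesssim h^{d-2}$, (4.5) and (4.6), this proves $A\lesssim\hat A$.

For the converse, extend $u^h$ to $\tilde u\in H_0^1(\mathcal Q)$ with $\|\nabla\tilde u\|^2\lesssim u^TAu$. Its $L^2$ projection $v$ onto $V_J$ satisfies $\|\nabla v\|+h^{-1}\|\tilde u-v\|\lesssim\|\nabla\tilde u\|$. Apply (3.5) to $u-v(x_i)\mathbf 1$ for each $i$, and use (4.7) to bound $u-Xv$. Apply the trace inequality $\|z\|_{L^2(\partial\Omega)}^2\lesssim\|z\|_{L^2(\Omega)}\|z\|_{H^1(\Omega)}$ to $z=\tilde u-v$. We obtain

$$h^{d-2}|u-Xv|^2+h^{-1}\|v\|_{L^2(\Gamma_u)}^2+\|\nabla v\|^2\lesssim u^TAu.\tag{4.8}$$

Take the minimizing decomposition $v=\sum_jv_j$ in (4.6), and put $a_j=h_j^{-1}\|v_j\|$ and $s_k=\sum_{j\le k}v_j$. Let $\tau_k$ be the part of the nodal expansion of $s_k$ that uses hats outside $\Psi_k$, and put $\tau_0=0$. The center of each such hat is within $\sqrt d\,h_k$ of a point $z\in\Gamma_u$. Averaging (4.7) over $y\in\Gamma_u\cap\mathcal B(z,h_k)$ and summing gives

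$$h_k^{-1}\|\tau_k\|\lesssim h_k^{-1/2}\|s_k\|_{L^2(\Gamma_u)}+\|\nabla s_k\|_{L^2(\Sigma_k)},$$

where $\Sigma_k$ is the $Ch_k$-neighborhood of $\partial\Omega$.

For $j\le k$, the set $\Sigma_k$ occupies a fraction $O(h_k/h_j)$ of each cell of level $j$. Hence $\|\nabla v_j\|_{L^2(\Sigma_k)}\lesssim2^{-(k-j)/2}a_j$. For $j>k$ we use $\|v_j\|_{L^2(\Gamma_u)}\lesssim h_j^{1/2}a_j$ in $s_k=v-\sum_{j>k}v_j$. Thus

$$h_k^{-1}\|\tau_k\|\lesssim h_k^{-1/2}\|v\|_{L^2(\Gamma_u)}+\sum_j2^{-|j-k|/2}a_j.$$

Young's inequality and (4.8) give $\sum_kh_k^{-2}\|\tau_k\|^2\lesssim u^TAu$. Now $v_k-\tau_k+\tau_{k-1}\in V_k^0$, and

$$u=(u-Xv+X\tau_J)+X\sum_k(v_k-\tau_k+\tau_{k-1}).$$

Inserting this decomposition into (4.5), and using $h^d|X\tau_J|^2\lesssim\|\tau_J\|^2$, proves $\hat A\lesssim A$.

By Theorem 4.2(a), the preconditioner $\operatorname{diag}(\hat A,h^{2-d}BB^T)$ is therefore spectrally equivalent to $\operatorname{diag}(A,BA^{-1}B^T)$. With the latter, the symmetrized system has only the eigenvalues $1$ and $(1\pm\sqrt5)/2$ [20]. Our preconditioned matrix consequently has its spectrum in a fixed set $[-C,-c]\cup[c,C]$, and the residual norm minimized by MINRES is equivalent to $\|e\|_*$. This gives the iteration bound. The Cartesian grids have $O(n)$ points in total, which gives the cost. □

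For hat-function multipliers on a quasi-uniform boundary mesh of width comparable to $h$, the matrix $BB^T$ is sparse and of order $O(h^{1-d})$. For $d=2$ it is cyclically banded. For $d=3$, nested dissection [11] factors it in $O(h^{-3})=O(n)$ operations. In both cases the assembled system (1.1) is solved in $O(n\log(1/\varepsilon))$ operations.

## 5. Examples

Two analytical examples show the role of the assumptions.

**Example 5.1** (One dimension and rectangular supports). Let $d\ge1$ and $s\le3$. With the cubic spline (2.2) and $\rho=\gamma h$, take the weights

$$w_j(x)=\prod_{k=1}^d\omega\big(|x^{(k)}-x_j^{(k)}|/\rho\big).$$

Suppose that the nodes satisfy (A1) and (A2) and contain a row $x_j=z+j(\rho/4)e_1$, $|j|\le J\simeq1/h$, whose supports stay away from $\partial\Omega$. A uniform grid on a cube with $\rho=4h$ is one instance. Put $u_j=(-1)^j\chi(j/J)$ on the row and $u_j=0$ elsewhere, where $0\ne\chi\in C_0^\infty(-1,1)$.

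Let $\mathcal M$ be the centered cardinal cubic B-spline, and let $t=4(x^{(1)}-z^{(1)})/\rho$. The first factor of $w_j$ is $\mathcal M((t-j)/2)$, and the other factors are the same along the row. The two-scale relation $\mathcal M(t/2)=\frac18\sum_{k=-2}^2\binom4{k+2}\mathcal M(t-k)$ gives

$$\sum_j(-1)^jF(j)\,\mathcal M\Big(\frac{t-j}2\Big)=\frac18\sum_j(-1)^j(\delta^4F)(j)\,\mathcal M(t-j),$$

where $\delta^4$ is the fourth central difference. This is the classical dependence among shifts of a dilated B-spline.

Take $F(j)=\chi(j/J)\pi(x_j)$, where $\pi\in\mathbb P_s$ is a monomial centered near $x$ and scaled by $h$. Then $\delta^4F=O(h^{4-s})$ for the relevant $j$. By (2.1), $|u^h|+h|\nabla u^h|\lesssim h^{4-s}$ on a tube of volume $O(h^{d-1})$, and $u^h=0$ elsewhere. Since $|u|^2\simeq1/h$,

$$\|u^h\|_{L^2(\Omega)}\lesssim h^{4-s}\,h^{d/2}|u|,\qquad u^TAu\lesssim h^{8-2s}\,h^{d-2}|u|^2.$$

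So the stability estimate in (3.6) fails.

On the other hand, $\sum_j\phi_j=1$, (2.3) and Poincaré's inequality show that some interior shape function has energy $\gtrsim h^{d-2}$. For the linear basis, the condition number of $A$ is therefore $\gtrsim h^{-6}$. With radial weights, $d\ge2$ and $1\le\beta\le1/h$, it is $O(h^{-2})$ by Theorem 4.1.

**Example 5.2** (Type II weights on small sets). Let $\omega(r)=(1-r^2)^k$. On a ball that avoids the spheres $\partial\mathcal B_j$, Lemma 3.1 shows that every $(\det D)\phi_j$ is a polynomial of degree at most $2kl+s$. The active shape functions are therefore dependent there once their number exceeds $\dim\mathbb P_{2kl+s}$. Thus Theorem 3.1(b) cannot be extended to arbitrary open sets.

## 6. Conclusion

In this paper, MLS shape functions with radial weights of type I, or of type II with equal radii, were shown to be a uniformly stable basis in dimensions $d\ge2$ under the standard assumptions (A1) and (A2). The fictitious nodal values are controlled locally by the function they represent. This yields local dual functionals, inverse inequalities and the equivalence of the stiffness matrix with a graph Laplacian. With the penalty $1/h$, it also yields node-independent convergence of the optimally tuned RHSS iteration and of a multilevel method, for every constraint matrix of full rank.

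The results do not cover rectangular supports, which were used in the experiments of [8], and Example 5.1 shows that no such general theorem holds for them. Weights with several different even pieces, and type II weights with variable radii, remain open, except where Theorem 3.3 applies. Section 4 concerns the algebraic system only. The accuracy of the discretization still depends on the choice of multipliers.

## References

[1] I. Babuška, U. Banerjee and J.E. Osborn, Survey of meshless and generalized finite element methods: a unified approach, *Acta Numer.*, **12** (2003), 1–125.

[2] Z.-Z. Bai, G.H. Golub and M.K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.*, **24** (2003), 603–626.

[3] T. Belytschko, Y.Y. Lu and L. Gu, Element-free Galerkin methods, *Int. J. Numer. Meth. Engrg.*, **37** (1994), 229–256.

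[4] A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.*, **139** (1990), 165–170.

[5] M. Benzi and G.H. Golub, A preconditioner for generalized saddle point problems, *SIAM J. Matrix Anal. Appl.*, **26** (2004), 20–41.

[6] A.S. Besicovitch, On the linear independence of fractional powers of integers, *J. London Math. Soc.*, **15** (1940), 3–6.

[7] S. Le Borne, S. Oliveira and F. Yang, H-matrix preconditioners for symmetric saddle-point systems from meshfree discretization, *Numer. Linear Algebra Appl.*, **15** (2008), 911–924.

[8] Y. Cao, L. Yao, M. Jiang and Q. Niu, A relaxed HSS preconditioner for saddle point problems from meshfree discretization, *J. Comput. Math.*, **31** (2013), 398–421.

[9] R. Farwig, Multivariate interpolation of arbitrarily spaced data by moving least squares methods, *J. Comput. Appl. Math.*, **16** (1986), 79–93.

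[10] S. Fernández-Méndez and A. Huerta, Imposing essential boundary conditions in mesh-free methods, *Comput. Methods Appl. Mech. Engrg.*, **193** (2004), 1257–1275.

[11] A. George, Nested dissection of a regular finite element mesh, *SIAM J. Numer. Anal.*, **10** (1973), 345–363.

[12] W. Han and X. Meng, Error analysis of the reproducing kernel particle method, *Comput. Methods Appl. Mech. Engrg.*, **190** (2001), 6157–6181.

[13] T. Hangelbroek, F.J. Narcowich, C. Rieger and J.D. Ward, An inverse theorem for compact Lipschitz regions in $\mathbb R^d$ using localized kernel bases, *Math. Comp.*, **87** (2018), 1949–1989.

[14] H.-Y. Hu, J.-S. Chen and W. Hu, Error analysis of collocation method based on reproducing kernel approximation, *Numer. Methods Partial Differential Equations*, **27** (2011), 554–580.

[15] R. Kornhuber and H. Yserentant, Multilevel methods for elliptic problems on domains not resolved by the coarse grid, *Contemp. Math.*, **180** (1994), 49–60.

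[16] P. Lancaster and K. Salkauskas, Surfaces generated by moving least squares methods, *Math. Comp.*, **37** (1981), 141–158.

[17] K.H. Leem, S. Oliveira and D.E. Stewart, Algebraic multigrid (AMG) for saddle point systems from meshfree discretizations, *Numer. Linear Algebra Appl.*, **11** (2004), 293–308.

[18] J.M. Melenk, On approximation in meshless methods, in: Frontiers of Numerical Analysis, Springer, Berlin, 2005, 65–141.

[19] D. Mirzaei, Analysis of moving least squares approximation revisited, *J. Comput. Appl. Math.*, **282** (2015), 237–250; arXiv:1501.04969.

[20] M.F. Murphy, G.H. Golub and A.J. Wathen, A note on preconditioning for indefinite linear systems, *SIAM J. Sci. Comput.*, **21** (2000), 1969–1972.

[21] P. Oswald, Multilevel Finite Element Approximation, Teubner, Stuttgart, 1994.

[22] G. Ventura, An augmented Lagrangian approach to essential boundary conditions in meshless methods, *Int. J. Numer. Meth. Engng.*, **53** (2002), 825–842.

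[23] H. Wendland, Scattered Data Approximation, Cambridge University Press, Cambridge, 2005.

[24] J. Xu, The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids, *Computing*, **56** (1996), 215–235.
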